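# Tuning Quantile Regression in the Reproducing Kernel Hilbert Space: A Sharp Consistency Threshold for GACV and an Optimal Distributed Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized approximate cross-validation (GACV) is a standard rule for choosing the penalty in kernel quantile regression, but its asymptotic validity has been open even on a single machine. We settle the question in Sobolev spaces with eigenvalue decay $j^{-\alpha}$. The answer depends on one explicit constant $\kappa$ determined by the model. If $\kappa<\frac12+\frac1{2\alpha}$, GACV is **inconsistent**. Above this threshold it attains the oracle risk up to a constant factor, and it is asymptotically optimal exactly when $\kappa=1$. With Gaussian noise and a second-order penalty on an interval, it is inconsistent at every quantile level outside $(0.41,0.59)$. We then give a criterion for the divide-and-conquer estimator that is asymptotically optimal without refitting, held-out data, density estimation or moment conditions. Both results rest on expansions of the risk, the training error and the number of interpolated observations that hold uniformly along the regularization path.

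## 1 Introduction

Learning rates for quantile regression in a reproducing kernel Hilbert space (RKHS) are known for the central estimator, its divide-and-conquer version and random feature approximations (Li et al., 2007; Lian, 2022; Wang and Feng, 2024). These rates require a penalty that depends on the unknown smoothness. For least squares, generalized cross-validation removes this difficulty, since it is asymptotically optimal both on one machine (Li, 1986) and after averaging (Xu et al., 2018). Its quantile counterpart is the GACV of Yuan (2006). In the form given by Li et al. (2007), it divides the total check loss by the number of observations that are not interpolated. Lian (2022) suggested adapting GACV to distributed learning, and pointed out that its asymptotic behavior is unknown even without distribution. Reiss and Huang (2012) and Wood (2024) report numerically that such criteria do poorly at extreme quantiles.

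In this work, we show that the failure is not confined to extreme quantiles or small samples. GACV undergoes a sharp transition between inconsistency and rate optimality, and common noise distributions lie on the wrong side of it. Inconsistency persists when the search is limited to fits that interpolate an arbitrarily small fixed fraction of the data. The transition is an instance of the minimal penalty phenomenon known for least squares (Birgé and Massart, 2007; Arlot and Bach, 2009). The correct penalty involves the unknown noise density, as it does in parametric models (Burman and Nolan, 1995; Giessing and He, 2019). We show that a distributed system can read this penalty off the objective values that its machines already compute. The resulting criterion is related to resampling penalties (Arlot, 2009). Unlike sample-splitting rules (van der Vaart et al., 2006), it uses only the fits that are being averaged.

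There are two main difficulties. First, the degrees of freedom count exact zeros among the residuals, so no approximation of the estimator determines them. We obtain them by a change of measure in the exact law of the dual solution, a kernel version of the finite-sample density of Koenker and Bassett (1978). Second, inconsistency occurs at effective dimensions proportional to the sample size, where uniform consistency is unavailable. We extend the second-order empirical process of Lian (2022) to this regime by showing that the fit is inaccurate only on a very small set. Section 2 states and proves the theorems, Section 3 evaluates the threshold for familiar distributions, and Section 4 concludes. The lemmas are proved in the Appendix.

## 2 Tuning the quantile estimator in the RKHS

We observe $N=mn$ i.i.d. pairs with $y=f_0(x)+e$ and $P(e\le0|x)=\tau$, where $\tau\in(0,1)$ is fixed. They are divided evenly among $m$ machines. With $\rho_\tau(t)=t(\tau-I\{t\le0\})$, machine $j$ uses its own observations to compute

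$$\widehat f_j=\arg\min_{f\in\mathcal H}J_j(f),\qquad J_j(f)=\frac1n\sum_{i=1}^n\rho_\tau(y_i-f(x_i))+\frac\lambda2\|f\|_{\mathcal H}^2 .$$

The final estimator is $\bar f=\bar f_\lambda=\sum_j\widehat f_j/m$, so $m=1$ gives the central estimator. Its excess risk $\mathcal E(\bar f)$ is the expectation of $\rho_\tau(y-\bar f(x))-\rho_\tau(e)$ over a new observation.

Let $\mathrm{df}_j$ be the number of observations on machine $j$ with $y_i=\widehat f_j(x_i)$, and let $\mathrm{df}=\sum_j\mathrm{df}_j/m$. Define

$$\mathrm{Err}(\lambda)=\frac1N\sum_{i=1}^N\rho_\tau(y_i-\bar f(x_i)),\qquad \mathrm{GACV}(\lambda)=\frac{\mathrm{Err}(\lambda)}{1-\mathrm{df}/N},$$

with $\mathrm{GACV}=\infty$ if $\mathrm{df}=N$. For $m=1$ this is the criterion of Li et al. (2007). For $m>1$ it is the analogue of the criterion of Xu et al. (2018). Our alternative, for $m\ge2$, is the *gap criterion*

$$\mathrm{GC}(\lambda)=\mathrm{Err}(\lambda)+\frac2{m-1}\mathrm{Gap}(\lambda),\qquad \mathrm{Gap}(\lambda)=\frac1m\sum_{j=1}^m\{J_j(\bar f)-J_j(\widehat f_j)\}.$$

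A criterion *selects* any measurable $\widehat\lambda$ at which it is within $1/N$ of its infimum over an interval $\Lambda$. It is *asymptotically optimal* if

$$\mathcal R(\widehat\lambda):=\mathcal E(\bar f_{\widehat\lambda})\big/\inf_{\lambda\in\Lambda}\mathcal E(\bar f_\lambda)\to1\quad\text{in probability as }n\to\infty .$$

We write $c,C$ for generic positive constants and make the following assumptions.

(A1) The covariate has a density $p_X$ on $[0,1]^p$ that is bounded away from zero and infinity. $\mathcal H$ is the Sobolev space of integer order $k>p/2$, with $\|f\|_{\mathcal H}^2=\sum_{|\nu|\le k}\int(\partial^\nu f)^2$ and kernel $K$, and $f_0\in\mathcal H$. We put $\alpha=2k/p>1$.

(A2) The conditional density $\gamma(\cdot|x)$ of $e$ is bounded, and is Lipschitz on a neighborhood of zero, uniformly in $x$. The function $\gamma_0(x)=\gamma(0|x)$ is bounded away from zero.

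(A3) $\Lambda=[(\epsilon n)^{-\alpha},N^{-1/4}]$, and one of the following holds:

- (I) $m$ and $\epsilon\in(0,1]$ are fixed.
- (II) $\epsilon=n^{-\varsigma}$ for some fixed $\varsigma>0$, and $m$ is any sequence for which $\Lambda$ is nonempty.

The effective dimension has order $d=d_\lambda=\lambda^{-1/\alpha}$, so the lower end of $\Lambda$ says that $d\le\epsilon n$. The upper end exceeds all the rate-optimal penalties in Lian (2022). Case (II) allows polynomially many machines, including regimes where averaging loses the central rate.

Write $K_x=K(x,\cdot)$ and $\mathcal L_\omega f=E[\omega(x)f(x)K_x]$, regarded as an operator on $\mathcal H$. Let $\mathcal L$ and $\mathcal L_\gamma$ correspond to $\omega=1$ and $\omega=\gamma_0$. The $L^2$ norm under the design is $\|\cdot\|$, and $\|f\|_\gamma^2=E[\gamma_0f^2]$. With $\mathcal A=\mathcal L_\gamma+\lambda$ and $\sigma^2=\tau(1-\tau)$, set

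$$D=\mathrm{tr}(\mathcal A^{-1}\mathcal L_\gamma),\qquad T=\mathrm{tr}(\mathcal A^{-1}\mathcal L),$$

$$B=\tfrac12\|E\bar f-f_0\|_\gamma^2,\qquad V=\frac{\sigma^2}{2N}\mathrm{tr}(\mathcal A^{-1}\mathcal L_\gamma\mathcal A^{-1}\mathcal L),\qquad R=B+V .$$

Finally, let $\bar\rho_N=\sum_i\rho_\tau(e_i)/N$, which does not depend on $\lambda$, and let

$$\eta=\eta_\lambda=(d/n)^{1/4}+(d\lambda)^{1/4}+d^{-1/4}.$$

**Theorem 1** *Assume (A1)–(A3). There are constants $\epsilon_0$ and $C$ such that, if $\epsilon\le\epsilon_0$, then with probability tending to one the following hold for all $\lambda\in\Lambda$:*

$$|\mathcal E(\bar f)-R|\le C\eta^{1/5}R,\tag{1}$$

$$|\mathrm{Err}-\bar\rho_N-R+\sigma^2T/N|\le C\eta^{1/5}R,\tag{2}$$

$$|\mathrm{Gap}-(m-1)\sigma^2T/(2N)|\le C\eta^{1/5}d/n,\tag{3}$$

$$\max_j|\mathrm{df}_j-D|\le C\eta^{1/5}d.\tag{4}$$

We first fix the notation for the proofs. Taking $\epsilon_0$ small and $n$ large makes $\eta$ as small as needed. We write $X\lesssim Y$ if for every $q$ there is $C_q$ such that $P(|X|>C_qY)\le n^{-q}$ for all large $n$ and each $\lambda\in\Lambda$. Random $O(\cdot)$ terms have the same meaning. Since $N\le n^{4\alpha}$, such bounds hold on all machines at once.

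Put $\delta=\sqrt{d/n}$ and $\delta_N=\sqrt{d/N}$. Let $P$, $P_n$ and $P_N$ be the law of $z=(x,e)$, its empirical measure on one machine, and its empirical measure on all machines. For $0<\mu\le1$ let $\|u\|_\mu^2=\|u\|_\gamma^2+\mu\|u\|_{\mathcal H}^2$. The norm dual to $\|\cdot\|_\lambda$ is $\|\zeta\|_*=\|\mathcal A^{-1/2}\zeta\|_{\mathcal H}$.

Divide $[0,1]^p$ into $\lceil1/h_\mu\rceil^p\asymp d_\mu$ equal cubes, where $h_\mu=\mu^{1/(2k)}$. We call them the *cells of scale $\mu$*. Let $u^*$ and $u^{\rm av}$ equal the supremum and the average of $|u|$ on each cell. Sobolev's inequality, rescaled to each cell, gives a function $u^{\rm r}$ with

$$u^*\le C(u^{\rm av}+u^{\rm r}),\quad\|u^{\rm r}\|\le\sqrt\mu\|u\|_{\mathcal H},\quad\text{so}\quad\|u^*\|\le C\|u\|_\mu,\quad\|u\|_\infty\le C\sqrt{d_\mu}\|u\|_\mu.\tag{5}$$

Let $F(t)$ be the conditional distribution function of $e$, with $x$ suppressed. Let $\psi=\tau-I\{e\le0\}$, which is independent of $x$ and has mean zero and variance $\sigma^2$. Put

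$$\ell(e,t)=\rho_\tau(e-t)-\rho_\tau(e),\qquad G(e,t)=I\{|e|\le\eta\}\{\ell(e,t)+\psi t\}.$$

Thus $G$ is a truncated form of the second-order term in Lian (2022). It is convex and $1$-Lipschitz in $t$, and

$$|\ell(e,t)+\psi t-G(e,t)|\le|t|I\{|t|>\eta\},\qquad E[\ell(e,t)|x]=\int_0^t(F(s)-\tau)ds\ge c\min(t^2,|t|).\tag{6}$$

Let $f_\lambda=f_0+b$ minimize $J(f)=\mathcal E(f)+\frac\lambda2\|f\|_{\mathcal H}^2$. Comparison with $f_0$ gives $\|f_\lambda\|_{\mathcal H}\le\|f_0\|_{\mathcal H}$ and $\mathcal E(f_\lambda)\le C\lambda$. By (5) and (6), $\|b\|_\lambda\le C\sqrt\lambda$ and $\|b\|_\infty\le C\eta^2\le\eta$.

On one machine we drop the index $j$ and write $g=\widehat f-f_0$, $v=\widehat f-f_\lambda$, $\xi_\omega=P_n[\omega\psi K_x]$ and $\xi=P_n[\psi K_x]$. The optimality conditions are

$$\lambda\widehat f=P_n[aK_x],\quad a_i\in\partial\rho_\tau(y_i-\widehat f(x_i)),\qquad\lambda f_\lambda=-P[(F(b)-\tau)K_x].\tag{7}$$

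In particular $\|\widehat f\|_{\mathcal H}\le C/\lambda$. If $|b+u|\le\eta$ outside a set $S$, then (7) and (A2) give

$$J(f_\lambda+u)-J(f_\lambda)=P\!\int_0^u\{F(b+t)-F(b)\}dt+\frac\lambda2\|u\|_{\mathcal H}^2=\frac{1+O(\eta)}2\|u\|_\lambda^2+O(\|uI_S\|^2),\tag{8}$$

with deterministic constants. The proof of Theorem 1 uses six lemmas, of which Lemmas 2 and 4 are the main ones.

**Lemma 1** *Let $\phi(z,0)=0$ and $|\phi(z,t)-\phi(z,t')|\le W(z)|t-t'|$, where $W\le C$, $PW^2\le C\theta$ and $\theta\ge1/n$.*

*(a) The $L^q$ norm of $\sup_{\|u\|_\mu\le r}|(P_n-P)\phi(z,u(x))|$ is at most $C_qr\sqrt{\theta d_\mu/n}$.*

*(b) If $\theta\ge\eta$, then $(P_n-P)\phi(z,u(x))\lesssim\sqrt\theta\,\delta(\|u\|_\lambda+\delta)$ simultaneously for all $\|u\|_\lambda\le n^C$. The same holds with $P_N$ and $\delta_N$.*

**Lemma 2** *There is a random set $S$ outside which $\max_j|\widehat f_j-f_0|\le\eta$, such that, on every machine and simultaneously for all $u\in\mathcal H$,*

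$$\big\|(1+\max_j|\widehat f_j-f_0|)I_S\big\|\lesssim\delta_N^4,\qquad(P+P_n)(|u|I_S)\lesssim\delta_N^4\|u\|_\lambda .$$

**Lemma 3** *Let $0\le\omega(x)\le C$, and let $U$ be a deterministic operator with $\|U\|\le1$.*

*(a) $\|v\|_\lambda+\|\xi_\omega\|_*\lesssim\delta$.*

*(b) $\|P_n[\omega(\psi-a)K_x]-P'[\omega(F(g)-\tau)K_x]\|_*\lesssim\eta^{1/4}\delta$, for both $P'=P$ and $P'=P_n$.*

*(c) $\|v-\mathcal A^{-1}\xi\|_\lambda\lesssim\eta^{1/4}\delta$.*

*(d) $n\langle\mathcal A^{-1/2}\xi_\omega,U\mathcal A^{-1/2}\xi\rangle_{\mathcal H}-\sigma^2\mathrm{tr}(U\mathcal A^{-1/2}\mathcal L_\omega\mathcal A^{-1/2})\lesssim\eta d$. The same holds for the whole sample.*

**Lemma 4** $\mathrm{df}_j-D\lesssim\eta^{1/4}d$.

**Lemma 5** *The path $\widehat f_j$ is $C$-Lipschitz in $\mathcal H$ as a function of $t=1/\lambda$. For every $q$ there is a grid in $t$ covering $\Lambda$, of polynomial size and mesh at most $N^{-q}$, such that with probability at least $1-N^{-q}$,*

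$$\min\{\mathrm{df}_j(t'),\mathrm{df}_j(t'')\}\le\mathrm{df}_j(t)\le\mathrm{df}_j(t')+1$$

*whenever $t$ lies between consecutive grid points $t',t''$.*

**Lemma 6** *As $\lambda\to0$, $D/d$ and $T/d$ have positive finite limits, and*

$$\frac DT\to\bar\gamma:=\frac{\int(\gamma_0p_X)^{1/\alpha}dx}{\int\gamma_0^{-1}(\gamma_0p_X)^{1/\alpha}dx},\qquad V\sim\Big(\frac12-\frac1{2\alpha}\Big)\frac{\sigma^2T}N .$$

**Sketch of Proof of Theorem 1.** We center $\bar f$ at its exact mean. The remainders in Lemma 3(c) then average out, and no bound on the bias of averaging is needed. The risk, the training error and the gap all reduce to quadratic forms in the scores $\psi_i$.

**Proof of Theorem 1.** Fix $\lambda$. By Lemma 6, $R\asymp\|\beta\|^2+\delta_N^2$, where $\beta=E\bar f-f_0$.

Let $\xi^{(j)}$ be the vector $\xi$ on machine $j$, and let $\bar\xi$ be the average of these vectors. The remainders $\Delta_j=\widehat f_j-f_\lambda-\mathcal A^{-1}\xi^{(j)}$ are i.i.d. and bounded by $n^C$. By Lemma 3(c), $\|\Delta_j\|_\lambda\lesssim\eta^{1/4}\delta$. Hence

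$$\|\beta-b\|_\lambda\le C\eta^{1/4}\delta,\qquad\|\bar v-\mathcal A^{-1}\bar\xi\|_\lambda\lesssim\eta^{1/5}\delta_N,\quad\text{where }\bar v=\bar f-E\bar f.\tag{9}$$

In case (I), the second bound is the triangle inequality. In case (II), truncate $\Delta_j$ at $C_q\eta^{1/4}\delta$ and apply Hoeffding's inequality in Hilbert space (Pinelis, 1994). This gives $\eta^{1/4}\delta\sqrt{\log n/m}$, which suffices because $\eta\le n^{-c}$. Lemma 1(b) gives $\|\bar\xi\|_*\lesssim\delta_N$, so $\|\bar v\|_\lambda\lesssim\delta_N$.

*Risk.* Put $\bar g=\bar f-f_0=\beta+\bar v$. By (6) and Lemma 2,

$$\mathcal E(\bar f)=\tfrac12(1+O(\eta))\|\bar g\|_\gamma^2+O(\delta_N^8).$$

Lemma 3(d) with $U=\mathcal A^{-1/2}\mathcal L_\gamma\mathcal A^{-1/2}$ gives $\frac12\|\mathcal A^{-1}\bar\xi\|_\gamma^2=V+O(\eta\delta_N^2)$. The cross term $E[\gamma_0\beta\,\mathcal A^{-1}\bar\xi]$, with expectation over $x$, equals $P_N[\psi u]$ for $u=\mathcal A^{-1}\mathcal L_\gamma\beta$. Since $\|u\|_\lambda\le\|\beta\|_\gamma$, Bernstein's inequality and (5) bound it by $O(\|\beta\|\log n/\sqrt N)=O(\eta R)$. Here we used $\eta\ge d^{-1/4}$ and $d\ge N^{1/(4\alpha)}$. Together with (9), this proves (1).

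*Training error.* We have $\mathrm{Err}-\bar\rho_N-\mathcal E(\bar f)=(P_N-P)\ell(e,\bar g)$. By (6) and Lemma 2, this equals

$$(P_N-P)[G(e,\beta)-\psi\beta]-\langle\bar\xi,\bar v\rangle_{\mathcal H}+(P_N-P)[G(e,\beta+\bar v)-G(e,\beta)]+O(\delta_N^4).$$

Since $\|\beta\|_\infty\le C\sqrt d$, Bernstein's inequality bounds the first term by $O(\|\beta\|\sqrt{\log n/N}+\sqrt d\log n/N)=O(\eta R)$. The inner product is $\sigma^2T/N+O(\eta^{1/5}\delta_N^2)$, by (9) and Lemma 3(d). The third term is $O(\sqrt\eta\,\delta_N^2)$, by Lemma 1(b) with $W=I\{|e|\le\eta\}$. This proves (2).

*Gap.* Let $u$ be $\widehat f_j-f_\lambda$ or $\bar f-f_\lambda$. Then $\|u\|_\lambda\lesssim\delta$, and (6), (8) and Lemmas 1 and 2 give

$$J_j(f_\lambda+u)-J_j(f_\lambda)=\tfrac12\|u\|_\lambda^2-\langle\xi^{(j)},u\rangle_{\mathcal H}+O(\sqrt\eta\,\delta^2).$$

Substituting Lemma 3(c), averaging over $j$ and using Lemma 3(d), we obtain (3):

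$$\mathrm{Gap}=\frac1{2m}\sum_j\|\xi^{(j)}\|_*^2-\frac12\|\bar\xi\|_*^2+O(\eta^{1/4}\delta^2)=\frac{\sigma^2T}2\Big(\frac1n-\frac1N\Big)+O(\eta^{1/4}\delta^2).$$

*Uniformity.* A union bound gives (1)–(3), and by Lemma 4 also (4), on the grid of Lemma 5. All the quantities other than $\mathrm{df}_j$ are Lipschitz in $t$ with polynomial constants, and Lemma 5 controls $\mathrm{df}_j$. A fine enough grid therefore gives the bounds on all of $\Lambda$. $\square$

In case (I) the bias has a closed form. By (7), $\mathcal Ab+\lambda f_0=-P[(F(b)-\tau-\gamma_0b)K_x]$, so $\|b+\lambda\mathcal A^{-1}f_0\|_\lambda\le C\eta\|b\|$. Combining this with (9),

$$|B-B_0|\le C\eta^{1/4}(B_0+V),\qquad B_0:=\tfrac12\|\lambda\mathcal A^{-1}f_0\|_\gamma^2\le C\lambda.\tag{10}$$

We can now state the main result. Define

$$\kappa=\frac{\bar\gamma\,E\rho_\tau(e)}{\tau(1-\tau)},\qquad\kappa_*=\frac12+\frac1{2\alpha},\qquad\varpi=\frac{\kappa-\kappa_*}{1-\kappa_*}.$$

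If $e$ is independent of $x$, then $\bar\gamma$ is simply its density at zero.

**Theorem 2** *Assume (A1)–(A3) and $E|e|<\infty$, and let GACV select $\widehat\lambda$.*

*(i) If $\kappa<\kappa_*$, then in case (I), for every $\epsilon\in(0,1]$, there is $c>0$ such that*

$$P\big(\mathcal E(\bar f_{\widehat\lambda})\ge c\ \text{ and }\ \|\bar f_{\widehat\lambda}-f_0\|\ge c\big)\to1 .$$

*(ii) If $\kappa>\kappa_*$ and $\epsilon$ is small enough, then $\mathcal R(\widehat\lambda)\le\max(\varpi,1/\varpi)+o_p(1)$, in both cases (I) and (II).*

*(iii) In case (I), with $\epsilon$ small enough and $f_0\ne0$, GACV is asymptotically optimal if and only if $\kappa=1$.*

**Remark 1** *Inflating the degrees of freedom does not repair GACV. Replacing $\mathrm{df}$ by $c\cdot\mathrm{df}$ replaces $\kappa$ by $c\kappa$ in the proof below. Since $\kappa$ can be arbitrarily small, every fixed $c$ gives an inconsistent rule for some noise distribution.*

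**Sketch of Proof of Theorem 2.** The training error is too small by $\sigma^2T/N$, and GACV adds back only $\kappa$ times this amount. It therefore estimates $B+\varpi V$ in place of $B+V$. When $\varpi<0$, it rewards variance and selects a fit whose training error is below the noise level. The Sobolev norm of this fit is too small for it to follow the noise by narrow spikes alone.

**Proof of Theorem 2.** For $\epsilon\le\epsilon_0$, Theorem 1 gives

$$\mathrm{GACV}=\mathrm{Err}+\mathrm{Err}\cdot\frac DN(1+O(\eta^{1/5})).$$

By (9), $R\le C\eta$, so $\mathrm{Err}=E\rho_\tau(e)+o_p(1)+O(\eta)$. Using (2) and Lemma 6, we get, uniformly on $\Lambda$,

$$|\mathrm{GACV}-\bar\rho_N-(B+\varpi V)|\le(C\eta^{1/5}+o_p(1))R.\tag{11}$$

All the statements below hold with probability tending to one.

(i) Take $\lambda'=(\epsilon'n)^{-\alpha}$ with a small fixed $\epsilon'\le\min(\epsilon,\epsilon_0)$. At this point $B_0\to0$, $V\asymp\epsilon'$ and $\eta\to\epsilon'^{1/4}$. Since $\varpi<0$, (10) and (11) give $\mathrm{GACV}(\lambda')\le\bar\rho_N-3c_1$ for some $c_1>0$. As $\mathrm{Err}\le\mathrm{GACV}$, the selected error $\bar g=\bar f_{\widehat\lambda}-f_0$ satisfies $P_N\ell(e,\bar g)\le-2c_1$.

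Now $-\ell(e,t)\le\min(|t|,|e|)\le\min(|t|,M)+(|e|-M)_+$. Choosing $M$ with $E(|e|-M)_+<c_1$, we obtain

$$P_N\min(|\bar g|,M)\ge c_1 .$$

Also, $J_j(\widehat f_j)\le J_j(0)\le C$ and $\widehat\lambda\ge(\epsilon n)^{-\alpha}$ imply $\|\bar g\|_{\mathcal H}\le CN^{\alpha/2}$.

Use the cells of scale $\mu=(tN)^{-\alpha}$, where $t\ge1$ is a constant. The histogram $\widehat p$ of the design on these cells satisfies $\int\widehat p^{\,2}\le Ct$, by (A.3) in the Appendix. The Cauchy–Schwarz inequality and (5) give

$$c_1\le\int\widehat p\,\min(\bar g^*,M)\le C\sqrt t\,\big\{(M\,P|\bar g|)^{1/2}+t^{-\alpha/2}\big\}.$$

Because $\alpha>1$, a large $t$ forces $P|\bar g|\ge c$. Both claims follow, the one on $\mathcal E$ by (6).

(ii) For small $\epsilon$, the right side of (11) is at most $\frac12\min(\varpi,1)R$, and the right side of (1) is at most $R/2$. Hence $R\le C\inf_\Lambda R$ both at $\widehat\lambda$ and at the minimizer of $\mathcal E(\bar f_\lambda)$.

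We claim that $\eta\to0$ uniformly on $\{R\le C\inf_\Lambda R\}$. In case (II) this holds on all of $\Lambda$. In case (I) it holds because $R\ge cd/n$, while $\inf_\Lambda R\to0$ by (10). The errors in (1) and (11) are therefore $o_p(R)$ on this set. The result now follows from

$$\min(\varpi,1)R\le B+\varpi V\le\max(\varpi,1)R .$$

(iii) Sufficiency follows from (ii). For necessity, suppose that $\varpi\ne1$ and $\mathcal R(\widehat\lambda)\to1$. By Lemma 6, $V\sim s_N\lambda^{-1/\alpha}$ with $s_N=c_V/N$ for a constant $c_V>0$. Define

$$R_w(\lambda)=B_0(\lambda)+ws_N\lambda^{-1/\alpha},\qquad\mathcal M(s)=\inf_{\lambda>0}\{B_0(\lambda)+s\lambda^{-1/\alpha}\}.$$

Since $c\min(\lambda^2,1)\le B_0\le C\lambda$, we have $0<\mathcal M(s)\le Cs^{\alpha/(\alpha+1)}$. It also follows that every $\lambda$ with $R_1(\lambda)\le2\mathcal M(s_N)$ lies in $[cN^{-\alpha/(\alpha+1)},CN^{-\alpha/(2\alpha+2)}]$, which is well inside $\Lambda$.

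By (1) and (10), $R_1(\widehat\lambda)=(1+o_p(1))\mathcal M(s_N)$. By (11), $\widehat\lambda$ also minimizes $R_\varpi$ on $[\widehat\lambda/2,2\widehat\lambda]$, up to $o_p(R_1(\widehat\lambda))$.

The function $B_0$ is a nonnegative combination of the functions $\lambda^2/(s+\lambda)^2$, with $s$ ranging over the eigenvalues of $\mathcal L_\gamma$. Hence the first two derivatives of $R_1$ and $R_\varpi$ in $\log\lambda$ are bounded by $CR_1$. By Taylor's formula, both first derivatives at $\widehat\lambda$ are $o_p(R_1(\widehat\lambda))$. Subtracting them gives $s_N\widehat\lambda^{-1/\alpha}=o_p(R_1(\widehat\lambda))$. Therefore

$$\mathcal M(2s_N)\le R_2(\widehat\lambda)=(1+o_p(1))\mathcal M(s_N).$$

Since $1\le\mathcal M(ts)/\mathcal M(s)\le t$ for $t\ge1$, it follows that $\mathcal M(2s)/\mathcal M(s)\to1$ as $s\to0$. Iterating gives $\mathcal M(s)=s^{o(1)}$, which contradicts $\mathcal M(s)\le Cs^{\alpha/(\alpha+1)}$. $\square$

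The gap criterion has no such threshold.

**Theorem 3** *Assume (A1)–(A3), with $m\ge2$ and $\epsilon$ small enough. Then the gap criterion is asymptotically optimal, with no moment condition on $e$. In case (I), the selected penalty is also asymptotically optimal over $\Lambda$ for the central estimator.*

**Proof of Theorem 3.** Since $2/(m-1)\le4/m$, (2) and (3) give

$$|\mathrm{GC}-\bar\rho_N-R|\le C\eta^{1/5}R$$

uniformly on $\Lambda$. This is (11) with $\varpi=1$, so the argument for Theorem 2(ii) applies. For the last claim, apply Theorem 1 to a single machine holding all $N$ observations. By (1) and (10), the central and averaged estimators both have excess risk $(B_0+V)(1+O(\eta^{1/5}))$ uniformly on $\Lambda$, and the same argument applies again. $\square$

**Remark 2** *Any criterion based on $\mathrm{Err}$ requires each machine to evaluate $\bar f$ on its own data. The gap criterion needs only one further number from each machine, its optimal value $J_j(\widehat f_j)$. With a single machine, Theorem 3 says that it suffices to tune on two halves and then fit the whole sample once.*

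## 3 Some numerical illustrations

The constant $\kappa$ does not depend on $f_0$ or on the scale of the noise. Table 1 evaluates its formula for several distributions, each shifted to have $\tau$-quantile zero. No simulation is involved.

Table 1: Values of $\kappa$, which are symmetric about $\tau=0.5$. Bold entries are below $\kappa_*=5/8$, the threshold for $k=2$ and $p=1$, so GACV is inconsistent there.

| Noise | $\tau=0.5$ | $0.4$ | $0.3$ | $0.2$ | $0.1$ |
|---|---|---|---|---|---|
| Gaussian | 0.637 | **0.622** | **0.576** | **0.490** | **0.342** |
| Gaussian times $1+x$, $x$ uniform | 0.643 | 0.628 | **0.581** | **0.495** | **0.346** |
| Logistic | 0.693 | 0.673 | **0.611** | **0.500** | **0.325** |
| Laplace | 1 | 0.815 | 0.647 | **0.479** | **0.290** |
| Uniform | **0.5** | **0.5** | **0.5** | **0.5** | **0.5** |

The second row is the noise model used in the one-dimensional simulations of Lian (2022).

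For Gaussian noise, $\kappa=\varphi(\Phi^{-1}(\tau))^2/\{\tau(1-\tau)\}$. This equals $2/\pi$ at the median, decreases in $|\tau-1/2|$ (Sampford, 1953), and equals $0.6247$ at $\tau=0.41$. For $\alpha=4$, GACV is thus inconsistent at every $\tau\notin(0.41,0.59)$. If $\alpha<\pi/(4-\pi)\approx3.66$, it is inconsistent at every quantile level, including the median. This covers first-order penalties on an interval and second-order penalties in two or three dimensions.

Exact optimality is exceptional. Suppose that $e$ is independent of $x$ and log-concave. Then $H=\gamma\circ F^{-1}$ is concave, so $H(u)\ge\gamma(0)\min\{u/\tau,(1-u)/(1-\tau)\}$. Hence

$$E\rho_\tau(e)=\int_0^1\frac{\min(u,\tau)-u\tau}{H(u)}du\le\frac{\tau(1-\tau)}{\gamma(0)},$$

with equality only for densities proportional to $\exp\{-\rho_\tau(t)/s\}$. Among log-concave noise distributions, GACV is therefore asymptotically optimal only for these asymmetric Laplace laws.

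## 4 Conclusion

We located the threshold between inconsistency and rate optimality of GACV, characterized its asymptotic optimality, and gave an optimal replacement for distributed learning. Consistency at the boundary $\kappa=\kappa_*$ remains undecided. The proof of Lemma 2 uses the locality of the Sobolev norm, and we have not treated other kernels or unpenalized terms. With very many machines, Theorem 3 finds the best penalty in $\Lambda$ for the averaged estimator, but it does not remove the bias caused by averaging.

## References

Arlot, S. (2009). Model selection by resampling penalization. *Electron. J. Stat.* 3.

Arlot, S. and Bach, F. (2009). Data-driven calibration of linear estimators with minimal penalties. *NeurIPS*.

Birgé, L. and Massart, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* 138.

Birman, M. Sh. and Solomyak, M. Z. (1980). *Quantitative Analysis in Sobolev Imbedding Theorems and Applications to Spectral Theory*. AMS.

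Burman, P. and Nolan, D. (1995). A general Akaike-type criterion for model selection in robust regression. *Biometrika* 82.

Combes, J. M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34.

Giessing, A. and He, X. (2019). On the predictive risk in misspecified quantile regression. *J. Econometrics* 213.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* 14.

Li, Y., Liu, Y. and Zhu, J. (2007). Quantile regression in reproducing kernel Hilbert spaces. *J. Amer. Statist. Assoc.* 102.

Lian, H. (2022). Distributed learning of conditional quantiles in the reproducing kernel Hilbert space. *NeurIPS*.

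Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

Poláčik, P., Quittner, P. and Souplet, P. (2007). Singularity and decay estimates in superlinear problems via Liouville-type theorems, I. *Duke Math. J.* 139.

Reiss, P. T. and Huang, L. (2012). Smoothness selection for penalized quantile regression splines. *Int. J. Biostat.* 8.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24.

van der Vaart, A. W., Dudoit, S. and van der Laan, M. J. (2006). Oracle inequalities for multi-fold cross validation. *Statist. Decisions* 24.

Wang, C. and Feng, X. (2024). Optimal kernel quantile learning with random features. *ICML*.

Wood, S. N. (2024). On neighbourhood cross validation. arXiv:2404.16490.

Xu, G., Shang, Z. and Cheng, G. (2018). Optimal tuning for divide-and-conquer kernel ridge regression with massive data. *ICML*.

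Yuan, M. (2006). GACV for quantile smoothing splines. *Comput. Statist. Data Anal.* 50.

## Appendix: Proof of Lemmas

**Proof of Lemma 1.** (a) By symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12), the $L^q$ norm is at most $C$ times that of

$$\sup_{\|u\|_\mu\le r}\Big|\frac1n\sum_i\varepsilon_iW(z_i)u(x_i)\Big|,$$

where the $\varepsilon_i$ are Rademacher variables. This is $r$ times a Hilbert norm, in which $K_x$ has length at most $C\sqrt{d_\mu}$ by (5). The Kahane–Khintchine inequality bounds its conditional $L^q$ norm by $C_qr(d_\mu P_nW^2/n)^{1/2}$. By Rosenthal's inequality, every $L^q$ norm of $P_nW^2$ is at most $C_q\theta$.

(b) On the ball of radius $r$, we have $P\phi^2\le Cr^2$ and $|\phi|\le C\sqrt d\,r$. By Talagrand's inequality, the supremum exceeds twice its mean by at most

$$O\big(r\sqrt{\log n/n}+r\sqrt d\log n/n\big)=O(r\delta\log n/\sqrt d)=O(r\delta\sqrt\eta).$$

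Take a union bound over dyadic $r\in[\delta,2n^C]$. The proof for $P_N$ is the same. $\square$

**Proof of Lemma 2.** We first show that, on one machine and with cells of scale $\lambda$,

$$\|g^*I\{g^*>\eta\}\|\lesssim\delta^q\quad\text{for every }q.\tag{A.1}$$

The argument combines exponential weights in the manner of Combes and Thomas (1973) with a point selection like the doubling lemma of Poláčik et al. (2007).

*Step 1: a weighted energy inequality.* Let $M\ge1$ with $\mu=M\lambda\le1$, and let $Q$ be a cell of scale $\mu$ with center $x_Q$. For $0<\vartheta\le1$ put

$$w(x)=\exp\{-\vartheta(1+|x-x_Q|^2/h_\mu^2)^{1/2}\},\qquad u=wg,\qquad\phi(z,t)=w(x)^2\ell(e,t/w(x)).$$

We have $|\partial^\nu w^{\pm1}|\le C\vartheta h_\mu^{-|\nu|}w^{\pm1}$ for $1\le|\nu|\le k$. The Sobolev interpolation inequality gives $h_\mu^{|\nu|}\|\partial^\nu u\|\le C\|u\|_\mu$ for $|\nu|\le k$. By Leibniz's rule, both $w\,\partial^\nu(u/w)$ and $w^{-1}\partial^\nu(wu)$ are then within $C\vartheta\mu^{-1/2}\|u\|_\mu$ of $\partial^\nu u$ in $L^2$. Since $\widehat f=f_0+u/w$ and $w\le1$, it follows that

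$$\mu\langle\widehat f,w^2g\rangle_{\mathcal H}\ge\mu\|u\|_{\mathcal H}^2-C\vartheta\|u\|_\mu^2-C\sqrt\mu\|u\|_\mu .$$

By (7) and convexity, the left side equals $MP_n[aw^2g]\le-MP_n\phi(z,u)$. Where $|g|\le2\eta M\le M$, (6) gives $M\,E[\phi(z,u)|x]\ge cu^2$, and elsewhere this conditional mean is nonnegative. Fixing a small $\vartheta$, we obtain

$$\|u\|_\mu^2\le C\big\{\mu+P[u^2I\{|g|>2\eta M\}]+M|(P_n-P)\phi(z,u)|\big\}.\tag{A.2}$$

*Step 2: every large value has a bad cell nearby.* Suppose that $|g(x')|>\eta$. For a large constant $L$, let $x''$ maximize

$$(|g(x)|/\eta)^{1/(2k)}-|x-x'|/(Lh_\lambda).$$

Let $M$ be the smallest power of two with $\eta M\ge|g(x'')|$, and let $\mu=M\lambda$. Maximality gives

$$|g(x')|\le\eta M,\qquad|x''-x'|\le Lh_\mu,\qquad|g(x)|\le\eta M\{1+|x-x''|/(Lh_\mu)\}^{2k}\ \text{ for all }x .$$

To check that $\mu\le1$, note that $\frac\lambda2(\|\widehat f\|_{\mathcal H}^2-\|f_0\|_{\mathcal H}^2)\le\langle\xi,g\rangle_{\mathcal H}$ and $\|\xi\|_{\mathcal H}\lesssim\sqrt{\log n/n}$. Hence $\mu\le2\lambda\|g\|_\infty/\eta\lesssim(\lambda+\sqrt{\log n/n})/\eta\to0$.

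Apply Step 1 to the cell $Q$ of scale $\mu$ containing $x''$. By (5),

$$\|u\|_\mu\ge c\,|u(x'')|/\sqrt{d_\mu}\ge r:=c_2\eta M/\sqrt{d_\mu}.$$

We have $\mu/r^2\le Cd\lambda/\eta^2\le C\eta^2$. The growth bound on $g$ gives

$$P[u^2I\{|g|>2\eta M\}]\le Cr^2\int_{|s|\ge cL}e^{-2\vartheta|s|}(1+|s|)^{4k}ds .$$

For $L$ large and $\eta$ small, both terms can be absorbed into the left side of (A.2). Therefore

$$\Gamma_{M,Q}:=\sup_{\|u\|_\mu\ge r}\frac{M|(P_n-P)\phi(z,u)|}{\|u\|_\mu^2}\ge c_3 .$$

Call a cell with this property bad, and let $\pi_M$ be the fraction of bad cells of scale $M\lambda$. Every $x$ with $g^*(x)>\eta$ lies within $Ch_{M\lambda}$ of a bad cell, for some dyadic $M\ge g^*(x)$. Thus

$$\|g^*I\{g^*>\eta\}\|^2\le C\sum_{M\le1/\lambda}M^2\pi_M .$$

*Step 3: bad cells are rare.* Apply Lemma 1(a) with $W=w$ and $\theta=1/d_\mu$ on the shells $\|u\|_\mu\asymp2^lr$. Since $\eta\ge\delta^{1/2}$, the $L^q$ norm of $\Gamma_{M,Q}$ is at most

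$$C_qM/(r\sqrt n)\le C_q\iota_M,\qquad\iota_M:=\delta^{1/2}M^{-1/(2\alpha)}.$$

We claim that $\pi_M\lesssim\iota_M^q$ for each fixed $q$. If $\iota_M^q\le n^{-1/8}$, Markov's inequality with a higher moment shows that a bad cell exists with probability smaller than any power of $1/n$.

Otherwise, bound $\pi_M$ by the average over $Q$ of $\min(\Gamma_{M,Q}/c_3,1)^q$, which has mean at most $C\iota_M^q$. Replacing $z_i$ by $z_i'$ changes $\Gamma_{M,Q}$ by at most $C\{w(x_i)+w(x_i')\}d_\mu/(n\eta)$. At each point, the sum of the weights $w$ over $Q$ is bounded. The average therefore changes by at most $C/(n\eta)\le Cn^{-3/4}$. McDiarmid's inequality bounds its deviation by $O(n^{-1/4}\sqrt{\log n})=O(\iota_M^q)$, which proves the claim. Summing over $M$ with $q$ large gives (A.1).

*Step 4: the empirical measure.* Let $\widehat p$ be the histogram density of $n$ design points on cells of any scale $\mu$ with $d_\mu=O(n)$. Then

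$$\|\widehat p\|_\infty\lesssim\log n,\qquad\int\widehat p^{\,l}\le C(1+d_\mu/n)^{l-1}\quad(l=2,3),\tag{A.3}$$

where the second bound fails with probability smaller than any power of $1/n$. The first bound is Bernstein's inequality. The second holds in expectation by the moments of the binomial law. It concentrates by McDiarmid's inequality, because $\int\min(\widehat p,\log^2n)^l$ has differences at most $C\log^4n/n$.

Let $g_j=\widehat f_j-f_0$ and $S=\bigcup_j\{g_j^*>\eta\}$, which is a union of cells. On $S$ we have $\eta<\max_jg_j^*\le\sum_jg_j^*I\{g_j^*>\eta\}$. In both cases of (A3), $m\le C\delta^{-C}$. Hence (A.1) gives $\|(1+\max_jg_j^*)I_S\|\lesssim\delta_N^q$ for every $q$. Finally, Hölder's inequality gives

$$P_n(|u|I_S)\le C\|\widehat p\|_{L^3}\|u^*\|P(S)^{1/6},$$

and the same bound holds for $P$ with $p_X$ in place of $\widehat p$. Now use (5) and (A.3). $\square$

**Proof of Lemma 3.** (a) Since $\widehat f$ minimizes the empirical objective, (8) and Lemmas 1 and 2 give

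$$c\|v\|_\lambda^2-O(\delta^8)\le J(\widehat f)-J(f_\lambda)\le|(P_n-P)[\ell(e,b+v)-\ell(e,b)]|\lesssim\delta(\|v\|_\lambda+\delta).$$

This bounds $v$. The bound on $\xi_\omega$ is Lemma 1(b) with $\phi=\omega\psi t$.

(b) Let $\bar G(x,t)=E[G(e,t)|x]$. Its derivative in $t$ is $F([t]_\eta)-\tau$, where $[t]_\eta$ is $t$ clipped to $[-\eta,\eta]$. This derivative is Lipschitz and bounded by $C\eta$.

Put $\Psi(u)=P[\omega G(e,b+u)]$, and let $\Psi_n(u)$ be either $P_n[\omega G(e,b+u)]$ or $P_n[\omega\bar G(x,b+u)]$. Both choices are convex and have mean $\Psi$. Their subgradients at $v$ include, respectively,

$$\zeta=P_n[\omega I\{|e|\le\eta\}(\psi-a)K_x]\qquad\text{and}\qquad\zeta=P_n[\omega(F([g]_\eta)-\tau)K_x].$$

For all $u$ with $\|u\|_\lambda=\eta^{1/4}\delta$, convexity and Lemma 1(b) with $\theta=\eta$ give

$$\langle\zeta-\nabla\Psi(v),u\rangle_{\mathcal H}\le C\|u\|^2+|(\Psi_n-\Psi)(v+u)-(\Psi_n-\Psi)(v)|\lesssim\sqrt\eta\,\delta^2 .$$

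Thus both vectors $\zeta$ are within $O(\eta^{1/4}\delta)$ of $\nabla\Psi(v)=P[\omega(F([g]_\eta)-\tau)K_x]$ in $\|\cdot\|_*$. Outside $S$ we have $[g]_\eta=g$, and $a=\psi$ whenever $|e|>\eta$. By Lemma 2, removing the truncations changes each vector by $O(\delta^4)$.

(c) By (7) and part (b), $\lambda v=\xi-P[(F(g)-F(b))K_x]$ up to $O(\eta^{1/4}\delta)$ in $\|\cdot\|_*$. Moreover,

$$|F(g)-F(b)-\gamma_0v|\le C(\eta+I_S)|v|,$$

and $\|P[hK_x]\|_*\le C\|h\|$ for any function $h$. Hence $\|\mathcal Av-\xi\|_*\lesssim\eta^{1/4}\delta$.

(d) Put $k_i=\mathcal A^{-1/2}K_{x_i}$, so that $\|k_i\|_{\mathcal H}^2\le Cd$. The inner product term is a quadratic form in the $\psi_i$, with matrix entries $n^{-1}\omega(x_i)\langle k_i,Uk_l\rangle_{\mathcal H}$. By (5) and (A.3), simultaneously for all $u$,

$$P_nu^2\lesssim\|u\|_\lambda^2\log n.\tag{A.4}$$

The squared Frobenius norm of the matrix is therefore $O(d\log n)$. Given the design, the Hanson–Wright inequality places the form within $O(\sqrt d\log^2n)$ of $\sigma^2$ times its trace. By Hoeffding's inequality, the trace is within $O(d\sqrt{\log n/n})$ of its mean $\mathrm{tr}(U\mathcal A^{-1/2}\mathcal L_\omega\mathcal A^{-1/2})$. Both errors are $O(\eta d)$. $\square$

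**Proof of Lemma 4.** *The law of the dual solution.* Condition on the design. The matrix $\mathbf M=(K(x_i,x_l))/(n\lambda)$ is almost surely positive definite, so each response vector determines a unique $a$ in (7).

Partition the indices into $\mathcal I_-=\{a_i=\tau-1\}$, $\mathcal I_+=\{a_i=\tau\}$ and the remaining set $\mathcal I$. A given $a$ is the solution exactly when $y_i=(\mathbf Ma)_i$ on $\mathcal I$, $y_i\le(\mathbf Ma)_i$ on $\mathcal I_-$, and $y_i\ge(\mathbf Ma)_i$ on $\mathcal I_+$. Change variables from $y_{\mathcal I}$ to $a_{\mathcal I}$ and integrate out the other responses. For any independent errors with absolutely continuous distribution functions $F_i$, the partition and $a_{\mathcal I}$ then have joint density

$$\det(\mathbf M_{\mathcal I\mathcal I})\prod_{i\in\mathcal I}F_i'(g_i)\prod_{i\in\mathcal I_-}F_i(g_i)\prod_{i\in\mathcal I_+}\{1-F_i(g_i)\},\qquad g_i=(\mathbf Ma)_i-f_0(x_i).\tag{A.5}$$

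Equalities on $\mathcal I_\pm$ have probability zero, so $\mathrm{df}_j=|\mathcal I|$ almost surely.

*A change of measure.* Choose $c_0$ such that $\gamma(t|x)\ge c$ for $|t|\le c_0$. Let $\chi$ be smooth, with $\chi(t)=t$ for $|t|\le c_0/4$ and $\chi(t)=0$ for $|t|\ge c_0/2$. Let $F_i$ be the true conditional distribution functions. With $\omega=\gamma_0/\sigma^2$ and $s=\pm d^{-1/2}$, define

$$\widetilde F_i(t)=F_i(t)+s\,\omega(x_i)\,\chi(t-b(x_i))\,F_i(t)\{1-F_i(t)\}.$$

Since $\widetilde F_i'=(1+O(|s|))F_i'$, these are distribution functions. Let $Z$ be the ratio of (A.5) under $\widetilde F_i$ to (A.5) under $F_i$. Then $EZ\le1$, so $\log Z\le\log^2n$ except with probability $e^{-\log^2n}$.

The determinants cancel, and $Z$ is a product with one factor for each observation.

- If $x_i\notin S$ and $i\notin\mathcal I$, the factor is $1+s\,\omega(x_i)v(x_i)\{\tau-a_i-F_i(g_i)\}$.
- If $x_i\notin S$ and $i\in\mathcal I$, it is $1+s\,\omega(x_i)\{F_i(1-F_i)/F_i'+v(x_i)(1-2F_i)\}$, evaluated at $g_i$. This equals $1+s+O(|s|\eta)$.
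- If $x_i\in S$, it is $1+O(|s|)$.

Put $Y=nP_n[\omega v(\tau-a-F(g))]$. Taking logarithms and using $|s|\le\eta$, we get, with a deterministic constant,

$$|\log Z-s(\mathrm{df}_j+Y)|\le C\big\{|s|\eta\,\mathrm{df}_j+s^2nP_nv^2+|s|\,nP_n[(1+|v|)I_S]\big\}.$$

By (A.4), $nP_nv^2\lesssim d\log n$. By Lemma 2, applied to $u=1$ and $u=v$, we have $nP_n[(1+|v|)I_S]\lesssim d\delta^2$. Using both signs of $s$,

$$|\mathrm{df}_j+Y|\le C\eta\,\mathrm{df}_j+O(\eta d).$$

Finally, $\tau-a-F(g)=-\psi+\{(\psi-a)-(F(g)-\tau)\}$. Lemma 3 therefore gives

$$Y=-n\langle\xi_\omega,\mathcal A^{-1}\xi\rangle_{\mathcal H}+O(\eta^{1/4}d)=-D+O(\eta^{1/4}d).$$

Since $D\le Cd$ and $C\eta\le1/2$, the lemma follows. $\square$

**Proof of Lemma 5.** By (7), $\widehat f_t=-t\zeta_t$, where $\zeta_t$ is a subgradient of the empirical loss and $\|\zeta_t\|_{\mathcal H}\le C$. Monotonicity of subgradients gives $\|\widehat f_t-\widehat f_{t'}\|_{\mathcal H}\le C|t-t'|$. The residuals $r_i(t)$ are thus Lipschitz with some constant $C_1$.

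Fix $t$ and $i\ne i'$. If $r_i$ and $r_{i'}$ are nonzero, then $\widehat f$ also minimizes the objective in which these two losses are replaced by their active linear pieces. There are four such minimizers, and none depends on $(y_i,y_{i'})$. Since the densities are bounded,

$$P(0<|r_i|\le s,\ 0<|r_{i'}|\le s)\le Cs^2 .$$

Let $\mathcal G_l$ divide the range of $t$ into $2^l$ equal parts, of length $s_l\le n^\alpha2^{-l}$. Consider the event that, for all $l\ge l_0$ and all $t\in\mathcal G_l$, at most one residual has $0<|r_i(t)|\le2C_1s_l$. It fails with probability at most

$$C\sum_{l\ge l_0}2^ln^2s_l^2\le Cn^{2+2\alpha}2^{-l_0}.$$

Take $2^{l_0}$ to be of the order of a large power of $N$, use the grid $\mathcal G_{l_0}$, and work on this event. The upper bound in the lemma is then immediate.

For the lower bound, suppose that the minimum of $\mathrm{df}_j$ on $[t',t'']$ is attained at $t_0$ and is below both endpoint values. Let $(t_1,t_2)$ be the maximal interval around $t_0$ on which the residuals that are nonzero at $t_0$ remain nonzero. It contains neither $t'$ nor $t''$. By minimality, the set of zero residuals is constant on it.

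With the signs of the residuals fixed, conditions (7) are linear equalities and inequalities in $(t,ta)$. The path is therefore affine on $[t_1,t_2]$. Some residual that is nonzero inside this interval vanishes at $t_1$, and some such residual vanishes at $t_2$. These are different residuals, because each is affine.

Choose $l>l_0$ with $s_l<t_2-t_1\le2s_l$. At a point of $\mathcal G_l$ inside $(t_1,t_2)$, both residuals are nonzero and at most $2C_1s_l$ in absolute value. This contradicts the event. $\square$

**Proof of Lemma 6.** We use the weighted Weyl law (Birman and Solomyak, 1980). For measurable $\omega$ bounded away from zero and infinity, the number $\mathcal N_\omega(t)$ of eigenvalues of $\mathcal L_\omega$ above $t$ satisfies

$$\mathcal N_\omega(t)\sim C_{k,p}\,t^{-1/\alpha}\int(\omega p_X)^{1/\alpha}dx\qquad(t\to0).$$

By dominated convergence,

$$d^{-1}\log\det(I+\mathcal L_\omega/\lambda)=d^{-1}\int_0^\infty\frac{\mathcal N_\omega(t)}{\lambda+t}dt\to C'\int(\omega p_X)^{1/\alpha}dx .$$

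The left side is concave in $\omega$, so its directional derivatives converge to those of the limit. At $\omega=\gamma_0$, its derivatives in the directions $\gamma_0$ and $1$ are $D/d$ and $T/d$. Their limits are $(C'/\alpha)\int(\gamma_0p_X)^{1/\alpha}$ and $(C'/\alpha)\int\gamma_0^{-1}(\gamma_0p_X)^{1/\alpha}$.

The function $T(\lambda)$ is convex, so its asymptotic formula can be differentiated, giving $\lambda T'(\lambda)\sim-T(\lambda)/\alpha$. Since $\mathcal A^{-1}\mathcal L_\gamma\mathcal A^{-1}=\mathcal A^{-1}-\lambda\mathcal A^{-2}$, we have $V=\sigma^2(T+\lambda T')/(2N)$, and the last claim follows. $\square$
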